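\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cM}{\mathcal M}\newcommand{\cX}{\mathcal X}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}
\newcommand{\bB}{\mathbf B}\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}\newcommand{\bA}{\mathbb A}\newcommand{\RR}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}\DeclareMathOperator{\spn}{span}

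\title{When does incomplete HOSVD return the HOSVD?\\
A sharp criterion for separable Gaussian tensors at proportional ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The incomplete higher-order singular value decomposition (HOSVD) problem fits an orthogonal Tucker model to the observed entries of a tensor, in order to obtain the HOSVD factors of the complete tensor. We study whether it does so for Gaussian tensors of order at least three, possibly of full rank. The covariance is separable up to white noise, with Haar distributed eigenvectors, no outlying eigenvalues, and a spectral gap at the fitted ranks. Dimensions and ranks grow proportionally, and the sample ratio $p$ exceeds the ratio $\gamma$ of core size to tensor size.

The answer is given by the sign of an explicit index $\chi$. If $\chi>0$, incomplete higher-order orthogonality iteration (iHOOI), started from zero filling and any data-independent factors, converges linearly to a local minimizer whose factors are asymptotically those of the complete HOSVD. We also find its limiting error. If $\chi<0$, the early iterates still approximate these factors, but no local or global minimizer does. Both cases occur, and increasing $p$ can turn the first into the second. For noiseless tensors having exactly the fitted ranks, $\chi$ is positive, and iHOOI recovers the tensor at every $p>\gamma$. No method can do so at $p<\gamma$. All statements hold with probability tending to one.
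\end{abstract}

\section{Introduction}
The higher-order singular value decomposition (HOSVD) \cite{dl1} assigns to each mode of a tensor a dominant subspace. In applications such as face recognition these subspaces are the quantities of interest, and they must often be computed from part of the entries. Given the entries of $\cM\in\RR^{m_1\times\cdots\times m_N}$ on an index set $\Omega$, Xu \cite{xu} proposed the \emph{incomplete HOSVD} problem
\begin{equation}\label{eq:main}
\min_{\cC,A}\ \|\mathcal P_\Omega(\cC\times_1A_1\cdots\times_NA_N-\cM)\|_F^2,
\quad\text{s.t. } A_n^\top A_n=I,\ A_n\in\RR^{m_n\times r_n},
\end{equation}
together with an algorithm, incomplete higher-order orthogonality iteration (iHOOI). It is proved there that finite limit points are stationary, provided that a singular value gap persists along the iterates. The experiments in \cite{xu} suggest much more: from random starting points, and with ranks that are a sizable fraction of the dimensions, iHOOI finds the true factors.

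This leaves two questions. Does \eqref{eq:main} have a solution near the HOSVD of the complete tensor, in particular when that tensor is not of low rank? If so, does iHOOI find it? We answer both for a Gaussian model with proportional ranks. The answer to the first is not always yes, even though entries are missing uniformly at random and outnumber the parameters.

\subsection{Related work}
\subsubsection*{Convergence of HOOI and iHOOI}
With complete data, iHOOI is the HOOI method of \cite{dl2}. Its subspaces converge if there is a nondegenerate cluster point \cite{xu2}; see \cite{lwy} for a recent analysis and \cite{lcc} for a random matrix study of signal recovery. These works do not treat missing entries, and the theorem in \cite{xu} does not identify the stationary point that is reached.

\subsubsection*{Low-rank tensor completion}
For $m\times m\times m$ tensors of multilinear rank $(r,r,r)$, the polynomial-time exact recovery guarantees of \cite{xy} and \cite{tong} ask for at least order $m^{3/2}r^{7/2}$ and $m^{3/2}r^{5/2}$ entries. The standard bound for unfolding is $m^2r\log^2m$; see \cite[Table 1]{tong}. All of these exceed $m^3$ when $r$ is proportional to $m$. Spectral estimators and noisy entries are studied in \cite{ms,xyz}. We are not aware of earlier work on the consistency of \eqref{eq:main} when the discarded part of the tensor is as large as the retained part.

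\subsubsection*{Randomly sampled subspaces}
The spectrum of a randomly sampled incoherent subspace follows Wachter's law \cite{wachter,hzg,kun}; for Kronecker products see \cite{fn}. The blow-up of our error formula at $p=\gamma$ is the familiar one of linear least squares \cite{hmrt}. The expansion \eqref{eq:Y} and the geometric series in Lemma \ref{lem:hess} adapt the coherent potential approximation and its vertex correction \cite{soven,vel}. These works keep the subspace fixed. Here it is fitted to the same data, and this causes the instability that we find.

\subsection{Contributions}
All results are under Assumption \ref{ass} and hold with probability tending to one. Let $p$ be the sample ratio, $\gamma$ the limit of $\prod_nr_n/m_n$, and $\chi$ the index in \eqref{eq:chi}.
\begin{itemize}
\renewcommand\labelitemi{--}
\item For $p>\gamma$ and $\chi>0$, iHOOI converges linearly from zero filling to a local minimizer of \eqref{eq:main} with asymptotically correct factors, and we compute its error (Theorem \ref{thm:conv}). No condition on the iterates is assumed.
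\item For $p>\gamma$ and $\chi<0$, the model \eqref{eq:main} is inconsistent. No local minimizer lies near the HOSVD factors, and nearly optimal points stay away from them even in an averaged distance (Theorem \ref{thm:bad}). Any fixed iterate of iHOOI is nevertheless consistent (Theorem \ref{thm:early}).
\item For $p>\gamma$, the index is positive for low-rank tensors with white noise of any fixed level. Without noise, $p=\gamma$ is the exact recovery threshold of iHOOI (Corollary \ref{cor}). In Example \ref{ex}, consistency is lost and then regained as $p$ increases.
\end{itemize}

\subsection{Notation and preliminaries}
Let $m=m_1$, $d=\prod_nm_n$ and $r_{-n}=\prod_{i\ne n}r_i$. Tensors are identified with vectors in $\RR^d$, so that mode products are Kronecker products. We write $\cX_{(n)}$ for the mode-$n$ unfolding and $B^{(n)}$ for the map $\cX\mapsto\cX\times_nB$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and
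\[
\|\cX\|_\flat=(m/d)^{1/2}\max_n\|\cX_{(n)}\|.
\]
The norm of a tuple of matrices is the maximum over its members. The normalized trace of a square matrix $F$ is $\overline F$, and $\circ$ is the entrywise product. The map $\diag$ extracts the diagonal, and $\Diag$ forms a diagonal matrix.

Limits are taken as $m\to\infty$. Random $o(1)$ terms tend to zero in probability, in spectral norm for matrices, and ``w.h.p.'' means with probability tending to one. Constants $c,C>0$ and $\eta\in(0,1)$ do not depend on $m$ and may change from line to line.

\subsection{Outline}
Section \ref{sec:alg} describes the algorithm and the data. Section \ref{sec:conv} proves convergence, section \ref{sec:bad} proves inconsistency and gives examples, and section \ref{sec:end} concludes. The random matrix lemmas are proved in the appendix.

\section{Algorithm and data model}\label{sec:alg}
\subsection{Incomplete HOOI}
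Write $D=\mathcal P_\Omega$ and $D^c=I-D$. The algorithm of \cite{xu} depends on the factors only through the projectors $P_n^k=A_n^k(A_n^k)^\top$. Put $\Pi^k=\bigotimes_nP^k_n$ and
\[
G_n(\cX;K)=r_{-n}^{-1}(K\cX)_{(n)}\cX_{(n)}^\top .
\]
Starting from $\cX^0=D\cM$, iteration $k=0,1,\ldots$ has two steps.
\begin{enumerate}
\item \emph{Sweep.} For $n=1,\ldots,N$, let $P_n^{k+1}$ project onto the $r_n$ leading eigenvectors of $G_n(\cX^k;K)$. Here $K$ is the Kronecker product with factors $P_i^{k+1}$ for $i<n$, $I$ for $i=n$, and $P_i^k$ for $i>n$.
\item \emph{Imputation.} Set $\cX^{k+1}=D\cM+D^c\Pi^{k+1}\cX^k$.
\end{enumerate}
The output is $\Pi^k\cX^k$. Neither step increases $\|(I-\Pi^k)\cX^k\|_F^2$. We denote by $\widehat P_n$ the projector onto the $r_n$ leading left singular vectors of the complete unfolding $\cM_{(n)}$.

\subsection{Data model}
\begin{assumption}\label{ass}
The parameters $N\ge3$, $p\in(0,1)$ and $\sigma\ge0$ are fixed, $c\le m_n/m\le C$, and $r_n/m_n\to\rho_n\in(0,1)$.
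\begin{enumerate}
\item[(a)] The matrices $\Sigma_n\succeq0$ of order $m_n$ have deterministic eigenvalues and independent Haar distributed eigenvector matrices. The empirical laws of the $r_n$ largest eigenvalues and of the remaining ones converge to the laws of bounded variables $x_n$ and $y_n$, with $\min x_n>\max y_n$. The eigenvalues lie uniformly within $o(1)$ of the respective supports.
\item[(b)] Given the $\Sigma_n$, the tensor $\cM$ is centered Gaussian with covariance $\Sigma=\bigotimes_n\Sigma_n+\sigma^2I$.
\item[(c)] Each index belongs to $\Omega$ with probability $p$, independently of everything else. The rank-$r_n$ projectors $P_n^0$ are independent of $(\Sigma_1,\ldots,\Sigma_N,\cM,\Omega)$.
\end{enumerate}
\end{assumption}
This assumption is in force throughout. It covers a standard Gaussian core of size $r_1\times\cdots\times r_N$ multiplied by Gaussian factors, orthonormalized or not, as in the tests of \cite{xu}. For the factors that are not orthonormalized, rescale and condition on their singular values.

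Let $P_n$ project onto the $r_n$ leading eigenvectors of $\Sigma_n$. Put $\Pi=\bigotimes_nP_n$, and let $\Pi_{-n}$ be the same product with $I$ in mode $n$. Set $q=1-p$ and $\gamma=\prod_n\rho_n$.

\subsection{The stability index}
Take $x_n$ and $y_n$ independent, and write $\av{\cdot}$ for the mean over them. The retained and discarded variances seen from mode $n$ are
\[
\lambda_n=\sigma^2+x_n\prod_{i\ne n}\av{x_i},\qquad
\mu_n=\sigma^2+y_n\prod_{i\ne n}\av{x_i}.
\]
They describe the spectrum of $\widetilde\Sigma_n=\sigma^2I+\prod_{i\ne n}\av{x_i}\,\Sigma_n$. The mean variance on the range of $\Pi^\perp=I-\Pi$ tends to
\[
\tau=\sigma^2+\frac{\prod_n\big(\rho_n\av{x_n}+(1-\rho_n)\av{y_n}\big)-\gamma\prod_n\av{x_n}}{1-\gamma}.
\]
For $p>\gamma$ let
\begin{equation}\label{eq:theta}
\theta_n=\frac{2q\gamma(1-\rho_n)}{q\gamma(1-\rho_n)+(p-\gamma)(1-\gamma)}\in(0,2).
\end{equation}
We drop the subscript $n$ when the mode is fixed. For $f=f(\lambda,\mu)\in L^2$ define
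\begin{equation}\label{eq:h}
h_n(f)=\av{(\lambda-\mu)f^2}+2\theta\av f\av{(\mu-\tau)f}-\theta^2(\av\mu-\tau)\av f^2 .
\end{equation}
Put $I_j=\av{(\mu-\av\mu)^j/(\lambda-\mu)}$. Completing the square shows that the minimum of $h_n$ subject to $\av f=1$ is
\begin{equation}\label{eq:chi}
\chi_n=\frac{(1+\theta I_1)^2}{I_0}-\theta^2I_2-\theta(2-\theta)(\tau-\av\mu),
\qquad\text{and we set }\chi=\min_n\chi_n .
\end{equation}
Since $h_n(f)>0$ for nonzero $f$ with $\av f=0$, the form $h_n$ is positive definite exactly when $\chi_n>0$. Note that $\chi$ does not depend on $\sigma$.

\section{Convergence analysis}\label{sec:conv}
We compare iHOOI with the iteration in which $\Pi^k$ is frozen at $\Pi$. The comparison handles any fixed number of steps. For all later steps we linearize at the limit of the frozen iteration.

\subsection{Random matrix lemmas}
Below, $\E$ is the expectation over $\Omega$ and $\cM$, given the $\Sigma_n$ and $P_n^0$. Let $\bA_n$ consist of the polynomials in $\Sigma_n$ and $P_n$, and let $\bA$ be the span of their Kronecker products. Degrees are fixed, and coefficients converge as $m\to\infty$. In exact identities, $\gamma$ and $\tau$ stand for their values at finite $m$, so that
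\[
Q=\Pi-\gamma I\qquad\text{and}\qquad\Sigma'=(\Sigma-\tau I)\Pi^\perp
\]
have trace zero. Concentration on the orthogonal group \cite{meckes} gives, for each $F$ in $\bA_n$ or $\bA$,
\begin{equation}\label{eq:flat}
\max_{i,j}|(F-\overline FI)_{ij}|\le Cm^{-1/3}\quad\text{w.h.p.}
\end{equation}
Put $\xi=D^c-qI$. A \emph{reduced word} of length $k\ge1$ is a product $\xi F_1\xi\cdots F_{k-1}\xi$ with traceless $F_i\in\bA$. An example is $Y_k=\xi(Q\xi)^{k-1}$. We have
\begin{equation}\label{eq:rel}
\xi^2=pqI+(p-q)\xi,\qquad Q^2=\gamma(1-\gamma)I+(1-2\gamma)Q .
\end{equation}
Hence every polynomial in $D$ and $\Pi$ is a sum of terms $F$ and $FY_kF'$ with $F,F'\in\spn\{I,\Pi\}$.

\begin{lemma}\label{lem:word}
Let $Z=\xi F_1\xi\cdots F_{k-1}\xi$ and $Z'=\xi F'_{k'-1}\xi\cdots F_1'\xi$ be reduced words. Then $\E Z=o(1)$. Uniformly over fixed matrices $K$ with $\|K\|\le1$, we have $\E[ZKZ']=o(1)$ if $k\ne k'$, and otherwise
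\[
\E[ZKZ']=(pq)^k\Diag\big((F_1\circ F_1')\cdots(F_{k-1}\circ F_{k-1}')\diag K\big)+o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:inj}
If $p>\gamma$, then $\Pi D\Pi\succeq c\Pi$ w.h.p.
\end{lemma}

The next lemma is uniform in the $K_i$, so it applies to the data-dependent iterates.

\begin{lemma}\label{lem:unif}
W.h.p., for all $j\ge0$ and all Kronecker products $K_1,\ldots,K_j$ of square matrices of norm at most one,
\[
\|D^cK_1\cdots D^cK_jD\cM\|_\flat\le C(j+1).
\]
If $p>\gamma$, there is $\delta_0>0$ such that the bound improves to $C\eta^j$ whenever all but at most two of the $K_i$ have their factors within $\delta_0$ of $P_1,\ldots,P_N$.
\end{lemma}

We measure fluctuations of linear maps in a Ky Fan norm. Let $|B|_\ell$ be the mean of the $\ell$ largest singular values of $B$, so that $\|B\|/\ell\le|B|_\ell\le\|B\|$. Splitting the SVD gives
\begin{equation}\label{eq:split}
B=B'+B'',\qquad\|B'\|_*\le\ell|B|_\ell,\quad\|B''\|\le|B|_\ell .
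\end{equation}
For a linear map $L$ on matrices or tuples, let $\|L\|_\ell$ be the norm induced by $|\cdot|_\ell$. Let $\tn L$ be the larger of the norms induced by $\|\cdot\|$ and $\|\cdot\|_*$. By \eqref{eq:split}, $\|L\|_\ell\le C\tn L$ for all $\ell$.

We call $L$ \emph{negligible}, and write $L\approx0$, if for each $\epsilon>0$ and each sufficiently large fixed $\ell$ we have $\|L\|_\ell\le\epsilon$ w.h.p. This property is preserved by sums, by composition with $\tn\cdot$-bounded maps, and by approximation in $\tn\cdot$. It holds if $\|LB\|\le o(1)\|B\|$ for all $B$. Vectors are treated as diagonal matrices.

\begin{lemma}\label{lem:had}
For $F,F'\in\bA_n$, the map $w\mapsto(F\circ F')w$ is $\tn\cdot$-bounded, the entries of $(F\circ F')\one$ are uniformly $\overline{FF'}+o(1)$, and
\[
F\circ F'\approx\overline F\;\overline{F'}\,I+\big(\overline{FF'}-\overline F\;\overline{F'}\big)\one\one^\top/m_n .
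\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $W$ be a product of a fixed number of factors, each equal to $D$ or to a bounded matrix that is constant under $\E$. Write $\Delta(W)=\av{\cM,W\cM}-\E\av{\cM,W\cM}$.
\begin{enumerate}
\item[(i)] $\tr W-\E\tr W=o(d)$.
\item[(ii)] If a factor $\Psi^{(n)}$ is inserted in $W$, then $|\Delta(W)|\le o(d/m)\|\Psi\|_*$ uniformly in $\Psi$.
\item[(iii)] If $\Psi^{(n)}$ and $B^{(l)}$ are inserted, then the map $L$ defined by $\av{\Psi,LB}=\Delta(W)/r_{-n}$ is negligible.
\end{enumerate}
\end{lemma}

\subsection{The early iterates}
The frozen iterates are $W_k\cM$, where $W_0=D$ and $W_{k+1}=D+D^c\Pi W_k$. We first show that they never lose the spectral gap.

\begin{lemma}\label{lem:frozen}
For each $k$ there are constants $\alpha\ge p\ge\beta\ge0$ and $b_1\ge b_0\ge0$ such that
\[
\E[W_k\Sigma W_k^\top]=(\alpha^2\Sigma+b_1I)\Pi+(\beta^2\Sigma+b_0I)\Pi^\perp+o(1).
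\]
\end{lemma}
\begin{proof}
Fix $E\in\{\Pi,\Pi^\perp\}$ and put $Z_j=D^c(Q\xi)^jE$. By \eqref{eq:rel} and $D^c\xi=pD^c$,
\[
D^c\Pi Z_j=Z_{j+1}+sZ_j+tZ_{j-1}\quad(j\ge1),\qquad s=\gamma p+q(1-\gamma),\quad t=pq\gamma(1-\gamma).
\]
Also $D^c\Pi Z_0$ equals $Z_1+(s+q\gamma)Z_0$ for $E=\Pi$, and $Z_1+\gamma pZ_0$ for $E=\Pi^\perp$. Thus $W_kE=E-\sum_{j\ge0}c_jZ_j$, where $(c_j)$ starts from $(1,0,\ldots)$ and is updated by $c_j\leftarrow c_{j-1}+sc_j+tc_{j+1}$. The boundary value is $c_{-1}=q\gamma c_0$ for $E=\Pi$, and $c_{-1}=1-q(1-\gamma)c_0$ for $E=\Pi^\perp$. Since $D^c=qI+\xi$,
\begin{equation}\label{eq:Wk}
W_kE=(1-qc_0)E-\sum_{j\ge0}(c_jI+qc_{j+1}Q)Y_{j+1}E .
\end{equation}

Let $\alpha$ and $\beta$ be the limits of $1-qc_0$ in the two cases. Induction gives
\[
\Pi W_k\Pi=\Pi-(\Pi D^c\Pi)^{k+1}\succeq\Pi D\Pi,\qquad
0\preceq\Pi^\perp W_k\Pi^\perp=(\Pi^\perp D\Pi^\perp)^{k+1}\preceq\Pi^\perp D\Pi^\perp .
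\]
Taking expectations and using Lemma \ref{lem:word}, we get $\alpha\ge p\ge\beta\ge0$.

The differences $c_{j-1}-q\gamma c_j$, $j\ge1$, obey the same update as the $c_j$. Their boundary value at $j=0$ is $0$ or $1-qc_0$. Hence the limiting coefficients satisfy $c_j\ge q\gamma c_{j+1}\ge0$ at every step.

By Lemma \ref{lem:word} and \eqref{eq:flat}, $\E[Y_i\Sigma EY_j]$ is $o(1)$ for $i\ne j$, and a nonnegative multiple of $I$ plus $o(1)$ for $i=j$. So the sum in \eqref{eq:Wk} contributes to $\E[W_k\Sigma EW_k^\top]$ a nonnegative combination of the matrices
\[
(c_jI+qc_{j+1}Q)^2=(c_j+q(1-\gamma)c_{j+1})^2\,\Pi+(c_j-q\gamma c_{j+1})^2\,\Pi^\perp .
\]
The first coefficient is at least the second. Adding the two cases proves the lemma.
\end{proof}

\begin{theorem}[Consistency of early iterates]\label{thm:early}
Under Assumption \ref{ass}, for every $p\in(0,1)$ and every fixed $k\ge1$, both $\widehat P_n$ and $P_n^k$ equal $P_n+o(1)$.
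\end{theorem}
\begin{proof}
By Lemma \ref{lem:conc}(ii), $G_n(\cM;I)$ equals $c'\Sigma_n+c''I+o(1)$ with $c'\ge c$. Perturbation of spectral projectors across a gap gives the claim for $\widehat P_n$.

We have $\E[D\Sigma D]=p^2\Sigma+pq\overline\Sigma I+o(1)$. Also $\tr(P_i^0\Sigma_i)\ge cm$ w.h.p., by \eqref{eq:flat} in an eigenbasis of $P_i^0$. So $G_n(D\cM;K)$ has the same form when the factors of $K$ in the other modes are $P_i$ or $P_i^0$. Induction on $n$ gives $P_n^1=P_n+o(1)$.

Suppose the claim holds up to $k\ge1$. We have
\begin{equation}\label{eq:Xk}
\cX^k=\sum_{j=0}^kD^c\Pi^k\cdots D^c\Pi^{k-j+1}D\cM,
\end{equation}
so Lemma \ref{lem:unif} and multilinearity give $\|\cX^k-W_k\cM\|_\flat=o(1)$. By induction on $n$, the $n$-th matrix in the next sweep is within $o(1)$ of
\begin{equation}\label{eq:gramk}
G_n(W_k\cM;\Pi_{-n})=(\alpha^2\widetilde\Sigma_n+b_1I)P_n+(\beta^2\widetilde\Sigma_n+b_0I)P_n^\perp+o(1).
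\end{equation}
Here we used Lemmas \ref{lem:conc}(ii) and \ref{lem:frozen}. The two blocks are separated by at least $p^2(\min\lambda-\max\mu)-o(1)$, so $P_n^{k+1}=P_n+o(1)$.
\end{proof}

\subsection{Second-order analysis}
For the rest of this section $p>\gamma$, and we put $\omega=(p-\gamma)/(1-\gamma)$. Define
\[
S=(\Pi D\Pi)^\dagger,\qquad H=SD\Pi^\perp,\qquad R=D-DSD,\qquad T_a=D^c(\Pi D^c)^a .
\]
By Lemma \ref{lem:inj} these are bounded w.h.p. The matrix $R$ is an orthogonal projector with $\Pi R=HR=0$. The frozen iteration converges to $\bar\cX=(\Pi+H+R)\cM$. The sum $T=\sum_{a\ge0}T_a=D^c+D^cSD^c$ has blocks
\begin{equation}\label{eq:T}
\Pi T\Pi=S-\Pi=HH^\top,\qquad\Pi T\Pi^\perp=-H,\qquad\Pi^\perp T\Pi^\perp=\Pi^\perp-R .
\end{equation}

Put $V=D/\omega-I$ and $Y=V-\omega VSV$. Direct multiplication gives $(I+V\Pi)Y=V$ and
\begin{equation}\label{eq:blocks}
S=\omega^{-1}\Pi(I-Y)\Pi,\qquad H=\Pi Y\Pi^\perp,\qquad R=\omega\Pi^\perp(I+Y)\Pi^\perp .
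\end{equation}
With $\nu=1/(p(1-\gamma))$ we have $(I+\gamma V)^{-1}V=-\nu\xi$. Therefore $Y=-\nu\xi+\nu\xi QY$, and
\begin{equation}\label{eq:Y}
Y=-\sum_{j=1}^k\nu^jY_j+(\nu\xi Q)^kY .
\end{equation}
By Lemma \ref{lem:word},
\[
d^{-1}\E\|(\nu\xi Q)^k\|_F^2\to\Big(\frac{q\gamma}{p(1-\gamma)}\Big)^k,
\]
and the base is less than one. Hence, in the normalized trace of a product of bounded matrices, the factors $Y$ can be replaced one after another by sufficiently long partial sums, at arbitrarily small cost. Lemmas \ref{lem:word} and \ref{lem:conc}(i) then evaluate the trace. In particular, for fixed bounded $K$,
\begin{equation}\label{eq:zero}
\tr(YK)=o(d),\qquad\tr(Y\Sigma'YK)=o(d).
\end{equation}

We record two consequences. First, Lemma \ref{lem:word} gives $\E T_a=t_a\Pi^\perp+t_a'\Pi+o(1)$ with $0\le t_a,t_a'\le\eta^a$. By \eqref{eq:T}, \eqref{eq:blocks} and \eqref{eq:zero},
\begin{equation}\label{eq:mass}
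\sum_at_a=1-\omega,\qquad\sum_at_a'=\omega^{-1}-1 .
\end{equation}
Second, with $\kappa=\tau(\omega^{-1}-1)$,
\begin{equation}\label{eq:gram}
G_n(\bar\cX;\Pi_{-n})=(\widetilde\Sigma_n+\kappa I)P_n+\omega^2(\widetilde\Sigma_n+\kappa I)P_n^\perp+o(1).
\end{equation}
Indeed, by Lemma \ref{lem:unif} the left side is within $C\eta^k$ of \eqref{eq:gramk}. So its two blocks are asymptotically affine functions of $\widetilde\Sigma_n$, and these are determined by normalized traces against $\bA_n$. Given $\Omega$, the diagonal blocks of the covariance of $\bar\cX$ are $\Sigma\Pi+\tau(S-\Pi)+H\Sigma'H^\top$ and $\tau R+R\Sigma'R$. Now \eqref{eq:blocks} and \eqref{eq:zero} give \eqref{eq:gram}.

\subsubsection*{Tangent directions}
A subspace near the range of $P_n$ is the range of $P_n+B$ for a unique $B=P_n^\perp BP_n$. For a tuple $B$ of such matrices, let $\Pi(B)$ be the corresponding Kronecker projector. If $B$ is nonzero only in mode $n$, put $\bB=B^{(n)}\Pi_{-n}$ and $\Gamma_B=\bB+\bB^\top$. Then
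\begin{equation}\label{eq:taylor}
\Pi(tB)=\Pi+t\Gamma_B+t^2(\bB\bB^\top-\bB^\top\bB)+O(|t|^3\|B\|^3).
\end{equation}
We extend $\Gamma_B$ to tuples by linearity.

Fix a mode. Let $\mathcal V$ be the Banach algebra of functions $f=\sum_jf_j(\mu)g_j(\lambda)$ on the support of $(\lambda,\mu)$, with $f_j,g_j$ continuous and norm $\inf\sum_j\|f_j\|_\infty\|g_j\|_\infty$. It acts by
\[
[f]B=\sum_jf_j(\widetilde\Sigma_n)\,B\,g_j(\widetilde\Sigma_n),
\]
where eigenvalues are rounded to the nearest point of the supports. Clearly $\tn{[f]}\le\|f\|_{\mathcal V}$. Define also
\[
\cD B=\frac{P_n^\perp\Diag(\diag B)P_n}{\rho(1-\rho)} .
\]
The entries of $\diag B$ sum to zero, and $\diag(F\Diag(w)F')=(F\circ F')w$ for symmetric $F'$. Lemma \ref{lem:had} and polynomial approximation therefore give
\begin{equation}\label{eq:DfD}
\cD[f]\cD\approx\av f\,\cD\qquad(f\in\mathcal V).
\end{equation}

Fix $w\in\RR^{m_n}$ with sum zero and entries $\pm1$, except for one zero entry if $m_n$ is odd. For a polynomial $f$ put $B_f=[f](P_n^\perp\Diag(w)P_n)$. A negligible map sends a bounded matrix to one of nuclear norm $o(m)$, because $\|B\|_*\le m_n|B|_\ell$. So Lemma \ref{lem:had} gives
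\begin{equation}\label{eq:Bf}
\frac{\av{B_f,B_g}}{m_n\rho(1-\rho)}\to\av{fg},\qquad
\big\|\diag B_f-\rho(1-\rho)\av fw\big\|_1=o(m).
\end{equation}

\subsubsection*{The Hessian}
Let $\cF(B)$ be the objective of \eqref{eq:main} minimized over the core. Equivalently, it is the minimum of $\av{\cX,(I-\Pi(B))\cX}$ subject to $D\cX=D\cM$. At $B=0$ the minimizer is $\bar\cX$, and $T$ inverts $D^c\Pi^\perp D^c$ on the range of $D^c$. So by \eqref{eq:taylor}, for $B$ in one mode, the coefficient of $t^2$ in $\cF(tB)$ is
\[
\cH(B)=\av{\bar\cX,(\bB^\top\bB-\bB\bB^\top-\Gamma_BT\Gamma_B)\bar\cX}.
\]

\begin{lemma}\label{lem:hess}
For each polynomial $f$, we have $\cH(B_f)/\big(d\gamma(1-\rho)\big)\to\omega\,h_n(f)$.
\end{lemma}
\begin{proof}
Write $B=B_f$ and $\Gamma=\Gamma_B$. Given $\Omega$, the quadratic form $\cH(B)$ has variance $O(d)$. By \eqref{eq:T} its conditional mean is
\[
\tr\Big[\Sigma\big(\bB^\top R\bB+H^\top\bB^\top R\bB H-R\bB S\bB^\top R+2R\bB H\bB H\big)\Big].
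\]
This vanishes for $\Sigma=I$, because $\Pi+HH^\top=S$ and $HR=0$. We may therefore replace $\Sigma$ by $\Sigma-\tau I$. Substitute \eqref{eq:blocks} and discard the terms covered by \eqref{eq:zero}. The result is
\begin{equation}\label{eq:three}
\omega^{-1}\cH(B)=\tr[\Sigma(\bB^\top\bB-\bB\bB^\top)]
+2\tr[\Sigma'\bB\,Y\Gamma Y]+\tr[\Gamma\,Y\Sigma'Y\,\Gamma\,Y]+o(d).
\end{equation}

Put $g=\gamma(1-\rho)$. By \eqref{eq:Bf}, the first trace is $dg\av{(\lambda-\mu)f^2}+o(d)$. Let $\widehat w\in\RR^d$ have entries $w_{i_n}$. Up to errors of $\ell_1$ norm $o(d)$, \eqref{eq:flat} and \eqref{eq:Bf} give
\[
\diag\Gamma=2g\av f\,\widehat w,\qquad\diag(\Sigma'\bB)=g\av{(\mu-\tau)f}\,\widehat w .
\]
Let $F\in\bA$ be traceless. Lemma \ref{lem:had}, applied in each mode, shows with the same accuracy that $F\circ Q$ multiplies $\widehat w$ by $\rho\,\overline{F\Pi_{-n}}$. This factor is $\gamma(\rho-\gamma)$ for $F=Q$, and $g(\av\mu-\tau)$ for $F=\Sigma'$.

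Now expand each $Y$ by \eqref{eq:Y} and apply Lemma \ref{lem:word} with $K=\Gamma$. In the third trace, the reduced word $Y_i\Sigma'Y_j$ pairs with $Y_{i+j}$. The resulting series converge absolutely, and they involve
\[
v=\sum_{j\ge1}(pq\nu^2)^j\big(\gamma(\rho-\gamma)\big)^{j-1}=\frac q{p(1-\gamma)^2-q\gamma(\rho-\gamma)} .
\]
The second term in \eqref{eq:three} is $4dvg^2\av f\av{(\mu-\tau)f}+o(d)$. The third is $-4dv^2g^3(\av\mu-\tau)\av f^2+o(d)$. Since $2vg=\theta$ by \eqref{eq:theta}, the total is $dg\,h_n(f)+o(d)$.
\end{proof}

\subsection{Linear stability}
The imputed tensor depends on all earlier factors. For a history $b=(b_0,b_1,\ldots)$ of tuples with $\|b\|=\sup_j\|b_j\|$ small, put
\[
\cX(b)=\sum_{j\ge0}D^c\Pi(b_0)\cdots D^c\Pi(b_{j-1})D\cM .
\]
Let $\Phi(b)$ be the tuple produced by one sweep on $\cX(b)$ from the factors $b_0$, and let $\partial_a$ denote the derivative in $b_a$.

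By Lemma \ref{lem:unif}, the derivatives $\partial_a\cX$ and $\partial_a\partial_{a'}\cX$ are bounded by $C\eta^a$ and $C\eta^{\max(a,a')}$, as maps from the spectral norm to $\|\cdot\|_\flat$. Because \eqref{eq:gram} has a gap, the sweep has bounded first and second derivatives in these norms on a neighborhood of $(\bar\cX,0)$ of fixed radius. Thus, w.h.p. and in the spectral norm,
\begin{equation}\label{eq:Phi}
\Phi(0)=o(1),\qquad\|\partial_a\Phi(b)\|\le C\eta^a,\qquad\|\partial_a\Phi(b)-\partial_a\Phi(0)\|\le C\eta^a\|b\| .
\end{equation}

Define maps $L_a$ on tuples by
\[
\av{\Psi,L_aB}=r_{-n}^{-1}\av{\Gamma_\Psi\bar\cX,T_a\Gamma_B\bar\cX}\qquad(\Psi\text{ in mode }n).
\]
In each mode put $g_+=\lambda+\kappa$, $g_-=\omega^2(\mu+\kappa)$, $\Lambda=g_+-g_-$ and $\phi_a=t_ag_++t_a'g_-$. Let $(e_i)$ be an orthonormal basis of $\spn\{1,\lambda,\mu\}\subset L^2$.

\begin{lemma}\label{lem:model}
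We have $\tn{L_a}\le C\eta^a$ w.h.p. and $\partial_a\Phi(0)\approx[1/\Lambda]L_a$. The blocks of $L_a$ between different modes are negligible. In mode $n$ there are constant matrices $v_a$ with $\|v_a\|\le C\eta^a$ such that
\begin{equation}\label{eq:model}
L_a\approx[\phi_a]+\sum_{i,j}(v_a)_{ij}[e_i]\cD[e_j].
\end{equation}
The operators $\mathsf L_af=\phi_af+\sum_{i,j}(v_a)_{ij}e_i\av{e_jf}$ on $L^2$ are symmetric and positive semidefinite, and the quadratic form of $\Lambda-\sum_a\mathsf L_a$ is $\omega h_n$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:unif} bounds the form defining $L_a$ by $C\eta^a\|\Psi\|_*\|B\|$. By symmetry the two norms can be exchanged, so $\tn{L_a}\le C\eta^a$. In the same way, replacing $\bar\cX$ by $W_k\cM$ changes $L_a$ by at most $C\eta^k$ in $\tn\cdot$. After this replacement, Lemma \ref{lem:conc}(iii) lets us pass to the expectation
\[
r_{-n}^{-1}\,\E\tr[\Gamma_\Psi T_a\Gamma_BW_k\Sigma W_k^\top],
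\]
where we take $B$ in a single mode $l$.

Write $T_a$ and $W_k\Sigma W_k^\top$ each as an element of $\bA$ plus terms $FZF'$ with $Z$ reduced. For the latter, split each factor between two words $Y_i$ and $Y_j$ into its traceless and scalar parts, and use \eqref{eq:rel}. The outer factors $F,F'$ lie in $\spn\{I,\Pi\}$ for $T_a$, and in $\spn\{I,\Pi,\Sigma,\Sigma\Pi\}$ for $W_k\Sigma W_k^\top$. There are three kinds of terms.

\emph{No reduced word.} This term vanishes for $l\ne n$, because $\tr(\Psi F)=0$ for $F\in\bA_n$. For $l=n$ it gives $[\phi_a]$, with $g_\pm$ replaced by the affine functions in \eqref{eq:gramk}.

\emph{One reduced word.} These terms are $o(1)\|\Psi\|_*\|B\|$ by Lemma \ref{lem:word}.

\emph{Two reduced words.} Lemma \ref{lem:word} turns such a term into the pairing of two diagonals through a chain of entrywise products. By \eqref{eq:flat}, and up to an error of the size just given, the diagonals are vectors $\diag([e]B)$ and $\diag([e']\Psi)$ with $e,e'\in\spn\{1,\lambda,\mu\}$, extended as constants along the other modes. Both have sum zero. By Lemma \ref{lem:had}, the chain acts on the first as a scalar plus a negligible map in mode $l$. The pairing is therefore negligible if $l\ne n$, and it is a multiple of $[e']\cD[e]$ up to a negligible map if $l=n$.

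This proves a formula of the type \eqref{eq:model} for each $k$. By \eqref{eq:Bf}, any such formula implies
\begin{equation}\label{eq:transfer}
\frac{\av{B_g,L_aB_f}}{m_n\rho(1-\rho)}\to\av{g\,\mathsf L_af}.
\end{equation}
The norm induced by $\|\cdot\|_F$ is at most $\tn\cdot$, so bounds in $\tn\cdot$ pass to the operators on $L^2$. Hence the coefficient matrices converge as $k\to\infty$, and their limits obey the stated bound. This gives \eqref{eq:model}. Symmetry and positivity follow from \eqref{eq:transfer} and $T_a\succeq0$. By \eqref{eq:gram},
\[
\cH(B_f)=r_{-n}\av{B_f,([\Lambda]-\textstyle\sum_aL_a)B_f}+o(d),
\]
so Lemma \ref{lem:hess} and the density of polynomials identify the quadratic form.

It remains to differentiate $\Phi$. We have $\partial_a\cX(0)B=T_a\Gamma_B\bar\cX$. By \eqref{eq:gram}, a variation $\dot G$ of the $n$-th matrix in the sweep moves its leading subspace by $[1/\Lambda](P_n^\perp\dot GP_n)+o(1)\|\dot G\|$. The variation of $\cX$ contributes $(L_aB)_n+o(1)\|B\|$ to $P_n^\perp\dot GP_n$. A variation $B'$ of the factor in a mode $l\ne n$ contributes, with the same accuracy, the form
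\[
r_{-n}^{-1}\Big\langle\bar\cX,\ \Psi^{(n)}(B'+B'^\top)^{(l)}\prod_{i\ne n,l}P_i^{(i)}\,\bar\cX\Big\rangle .
\]
This is negligible: replace $\bar\cX$ by $W_k\cM$ as above, and use Lemmas \ref{lem:conc}(iii) and \ref{lem:frozen} with $\tr(\Psi F)=0$. Induction on $n$ finishes the proof.
\end{proof}

Positivity of $h_n$ is a statement about $L^2$. The next lemma turns it into stability in the spectral norm.

\begin{lemma}\label{lem:stab}
Let $\chi>0$. There is $\delta>0$ such that the following holds w.h.p. Suppose that
\[
u^k=\sum_{a=0}^{k-1}J_{k,a}u^{k-1-a}+s^k\qquad(0\le k\le k_1),
\]
where each $J_{k,a}$ is an average of maps $\partial_a\Phi(b)$ with $\|b\|\le\delta$. Then $\|u^k\|\le C\sum_{j\le k}\eta^{k-j}\|s^j\|$ for $k\le k_1$, with constants independent of $k_1$.
\end{lemma}
\begin{proof}
Work first in one mode. Put $A(z)=\Lambda-\sum_az^{a+1}\phi_a$ and $v(z)=\sum_az^{a+1}v_a$. The function $x=g_-/g_+$ has $\mathcal V$-norm $x_*<\omega^2$, and $\phi_a/\Lambda=(t_a+t_a'x)/(1-x)$. By \eqref{eq:mass},
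\[
\sum_a\|\phi_a/\Lambda\|_{\mathcal V}\le\frac{(1-\omega)(1+x_*/\omega)}{1-x_*}<1 .
\]
So $1/A(z)$ is an analytic $\mathcal V$-valued function on a neighborhood of the closed unit disc.

For $|z|\le1$, the operator $\Lambda-\sum_az^{a+1}\mathsf L_a$ is injective on complex $L^2$. Indeed, by Lemma \ref{lem:model} the real part of its form is at least $\omega h_n$. Hence $I-E(z)v(z)$ is nonsingular, where $E_{ij}(z)=\av{e_ie_j/A(z)}$. Put $\widetilde v=v(I-Ev)^{-1}$ and
\[
\mathcal N(z)=[1/A]+\sum_{i,j}\widetilde v_{ij}\,[e_i/A]\,\cD\,[e_j/A],
\]
and take the direct sum over the modes. The Taylor coefficients of $\mathcal N$ decay geometrically in $\tn\cdot$. By \eqref{eq:DfD}, Lemma \ref{lem:model} and the Woodbury identity, every Taylor coefficient of
\[
\mathcal N(z)[\Lambda]\Big(I-\sum_az^{a+1}\partial_a\Phi(0)\Big)-I
\]
is negligible.

Give lower triangular arrays of maps the submultiplicative norm $\sum_a\eta_1^{-a}\sup_k\|\mathcal A_{k,k-a}\|_\ell$, where $\eta_1<1$ exceeds all decay rates above. Power series are the Toeplitz arrays. The norm of $\mathcal N[\Lambda]$ is bounded independently of $\ell$. The last paragraph of the preceding proof also gives $\|\partial_a\Phi(0)\|_\ell\le(C+o(1))\eta^a$ uniformly in $a$, with $C$ independent of $\ell$. So the tail of the displayed series is small uniformly in $\ell$, and we can fix $\ell$ such that the whole series has norm at most $1/4$ w.h.p.

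By \eqref{eq:Phi}, replacing $\partial_a\Phi(0)$ by $J_{k,a}$ adds at most $C\ell\delta$ to this norm. Choose $\delta$ with $C\ell\delta\le1/4$. A Neumann series now expresses $u$ as an array of bounded norm applied to $s$.
\end{proof}

\subsection{Convergence result}
\begin{theorem}[Convergence to the HOSVD]\label{thm:conv}
Let Assumption \ref{ass} hold, with $p>\gamma$ and $\chi>0$. There are constants $C$, $\delta>0$ and $\eta<1$ such that w.h.p. the following hold.
\begin{enumerate}
\item[(i)] The iterates converge, and for all $k\ge1$,
\[
\|P_n^k-P_n^\infty\|+\frac{\|\cX^k-\cX^\infty\|_F}{\|\cM\|_F}\le C\eta^k .
\]
\item[(ii)] $\sup_{k\ge1}\|P_n^k-\widehat P_n\|=o(1)$ for every $n$.
\item[(iii)] The limit minimizes \eqref{eq:main} among all $(\cC,A)$ with $\max_n\|A_nA_n^\top-\widehat P_n\|\le\delta$.
\item[(iv)] The error over all entries is
\[
\frac1d\|\Pi^\infty\cX^\infty-\cM\|_F^2=\tau\Big(1-\gamma+\frac{\gamma(1-p)}{p-\gamma}\Big)+o(1).
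\]
\item[(v)] If $\sigma=0$ and $\operatorname{rank}\Sigma_n=r_n$ for all $n$, then $\Pi^\infty\cX^\infty=\cM$ exactly.
\end{enumerate}
\end{theorem}

\begin{remark}
The truncated HOSVD of the complete tensor has error $\tau(1-\gamma)+o(1)$ per entry, so the last term in (iv) is the cost of the missing entries. The proof also shows that the singular value gap and the boundedness assumed in \cite{xu} hold in this setting.
\end{remark}

\begin{proof}
Let $B^k$ be the coordinates of the $k$-th factors for $k\ge1$. Put $B^j=0$ for $j\le0$ and $b^k=(B^k,B^{k-1},\ldots)$. Take $\delta$ from Lemma \ref{lem:stab}, and fix a large $k_0$. By Theorem \ref{thm:early}, $B^k=o(1)$ for $k\le k_0$.

If $k\ge k_0$ and $\|b^k\|\le\delta$, then \eqref{eq:Xk} and Lemma \ref{lem:unif} give $\|\cX^k-\cX(b^k)\|_\flat\le C\eta^k$. Hence
\begin{equation}\label{eq:rec}
B^{k+1}=\Phi(b^k)+O(\eta^k)=\Phi(0)+\sum_a\Big(\int_0^1\partial_a\Phi(tb^k)\,dt\Big)B^{k-a}+O(\eta^k).
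\end{equation}
For $k<k_0$ the same linear recursion holds with source $o(1)$. Lemma \ref{lem:stab} gives $\|B^{k+1}\|\le C\eta^{k_0}+o(1)<\delta$, with $C$ independent of $k_0$. By induction this bound holds for all $k$. Since $k_0$ is arbitrary, (ii) follows.

Subtract consecutive instances of the first equality in \eqref{eq:rec}. The differences $B^{k+1}-B^k$ then satisfy the recursion of Lemma \ref{lem:stab} with source $O(\eta^k)$, so they decay geometrically. The bounds on $\partial_a\cX$ and the inequality $\|\cdot\|_F\le C\sqrt d\,\|\cdot\|_\flat$ give (i). The limit satisfies $B^\infty=\Phi(B^\infty,B^\infty,\ldots)$.

For (iii), start from a constant history $(B,B,\ldots)$ with $\|B\|\le\delta'$, and repeatedly prepend the value of $\Phi$. This is iHOOI started from the factors $B$ and their optimal imputation, where the objective equals $\cF(B)$. The initial history contributes a source $O(\delta'\eta^k)$. For small fixed $\delta'$, Lemma \ref{lem:stab} shows first that this sequence stays in the $\delta$-ball, and then that its difference from $B^\infty$ tends to zero. The objective does not increase, so $\cF(B)\ge\cF(B^\infty)$. Decreasing $\delta$ gives (iii).

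By (ii), $\|\Pi^\infty\cX^\infty-\Pi\bar\cX\|_F=o(\sqrt d)$. Also $\Pi\bar\cX-\cM=H\cM-\Pi^\perp\cM$, and the two terms are orthogonal. By \eqref{eq:T}, \eqref{eq:blocks} and \eqref{eq:zero}, their squared norms are $d\gamma\kappa+o(d)$ and $d(1-\gamma)\tau+o(d)$. This proves (iv).

In case (v), we have $\bar\cX=\cM$ and $\Phi(0)=0$ exactly. Then \eqref{eq:rec} and Lemma \ref{lem:stab} give $B^k\to0$.
\end{proof}

\section{Inconsistency and examples}\label{sec:bad}
\subsection{Failure of the model}
\begin{theorem}[Inconsistency of incomplete HOSVD]\label{thm:bad}
Let Assumption \ref{ass} hold, with $p>\gamma$ and $\chi<0$. There is $\delta>0$ such that w.h.p. the following hold.
\begin{enumerate}
\item[(i)] No local minimizer of \eqref{eq:main} satisfies $\max_n\|A_nA_n^\top-\widehat P_n\|\le\delta$.
\item[(ii)] At every feasible point with $\max_n\|A_nA_n^\top-\widehat P_n\|_F^2\le\delta m$, the objective exceeds its infimum by at least $\delta\|\cM\|_F^2$.
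\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $P_n^\perp\Diag(w)P_n$ is the velocity of the subspace when the $i$-th row of its basis is multiplied by $1+tw_i$. A direction $B_f$ of negative curvature has $\av f\ne0$. By \eqref{eq:Bf}, it makes the row norms of the factor uneven.
\end{remark}

\begin{proof}
By Theorem \ref{thm:early} we may replace $\widehat P_n$ by $P_n$. Let $E_A$ be the orthogonal projector onto the range of $U=D\bigotimes_nA_n$, and let $E_0$ be this projector when $A_nA_n^\top=P_n$ for all $n$. The objective minimized over the core is $\|D\cM\|_F^2-\av{\cM,E_A\cM}$. By Lemma \ref{lem:inj}, $E_A$ has bounded derivatives up to order three in the coordinates $B$, on a spectral-norm ball of fixed radius. So the derivatives of $\cF$ are $O(d)$ there.

Choose $n$ and a polynomial $f$ with $h_n(f)<0$. By Lemma \ref{lem:hess}, the second derivative of $\cF$ in the bounded direction $B_f$ is at most $-cd$ throughout a smaller ball. On that ball the optimal core is unique and continuous in the factors, so a local minimizer of \eqref{eq:main} would give one of $\cF$. This proves (i). It also shows that the infimum of \eqref{eq:main} is at most $\cF(0)-c'd$ for some $c'>0$.

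For (ii) we first show that
\begin{equation}\label{eq:unifproj}
\sup_A\big|\av{\cM,E_A\cM}-\tr(E_A\Sigma)\big|=o(d).
\end{equation}
For $s>0$, the entries of $U(U^\top U+sI)^{-1}U^\top$ are rational functions of degree $O(d)$ in the $O(m^2)$ variables $(A,s)$. Any $L$ polynomials of degree at most $g$ in $k\le L$ variables realize at most $(CgL/k)^k$ sign patterns \cite{pr}. Comparing each entry with the multiples of $d^{-2}$ in $[-1,1]$ therefore gives a $d^{-1}$-net of these matrices of size $\exp(Cm^2\log m)$. For each net point, the Hanson--Wright inequality \cite{rv} bounds the probability of a deviation $\epsilon d$ by $2\exp(-c\epsilon^2d)$. As $d\ge cm^3$, a union bound and $s\downarrow0$ give \eqref{eq:unifproj}.

Now let $\|A_nA_n^\top-P_n\|_F^2\le2\delta m$ for all $n$. In each mode, at most $\delta^{1/2}m$ principal angles have sine above $\delta^{1/4}$. Replace those principal vectors by their partners in the range of $P_n$, and call the resulting factors $A'$. Then $\|E_{A'}-E_0\|\le C\delta^{1/4}$. Moreover, the range of $E_{A'}$ contains a subspace of codimension at most $C\delta^{1/2}d$ in the range of $E_A$. Hence
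\[
\tr(E_A\Sigma)\le\tr(E_0\Sigma)+C\delta^{1/4}d .
\]
By \eqref{eq:unifproj}, the objective at $A$ is at least $\cF(0)-C\delta^{1/4}d-o(d)$. Taking $\delta$ small proves (ii).
\end{proof}

\subsection{Phase transitions}
\begin{corollary}\label{cor}
Under Assumption \ref{ass}, if $\min\lambda_n>\tau$ for all $n$, then $\chi>0$ for every $p\in(\gamma,1)$. This holds if all $y_n$ vanish, and also if $\rho_n$ and the laws of $x_n,y_n$ do not depend on $n$.

If $\sigma=0$ and $\operatorname{rank}\Sigma_n=r_n$ for all $n$, then w.h.p. iHOOI converges linearly to $\cM$ when $p>\gamma$. When $p<\gamma$, every estimator recovers $\cM$ exactly with probability tending to zero.
\end{corollary}
\begin{proof}
Let $\mu^*=\max\mu$. Expanding the square shows that \eqref{eq:h} equals
\[
\av{(\lambda-\mu^*)f^2}+\av{(\mu^*-\mu)(f-\theta\av f)^2}+\theta(2-\theta)(\mu^*-\tau)\av f^2 .
\]
Since $0\le\theta(2-\theta)\le1$, this is at least $(\min\lambda-\max(\mu^*,\tau))\av{f^2}$, which proves the first claim. If all $y_n$ vanish, then $\tau=\sigma^2$. With identical modes, $\tau-\sigma^2$ is a weighted mean of the numbers $\av y^j\av x^{N-j}$ with $j\ge1$, so $\tau\le\av\mu$.

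Recovery follows from Theorem \ref{thm:conv}. If $p<\gamma$, then $|\Omega|<\prod_nr_n$ w.h.p. Given the observations and the $\Sigma_n$, the law of $\cM$ is then a Gaussian measure without atoms.
\end{proof}

\begin{example}[More observations can destroy consistency]\label{ex}
Let $N=3$ and $\rho_n=1/2$, so that $\gamma=1/8$, and let $\sigma$ be arbitrary. Let $x_1$ take the values $1$ and $39$ with equal probability, and put $y_1=0$, $x_2=x_3=1$, $y_2=y_3=1/2$. Then $\tau-\sigma^2=25/7$. In modes 2 and 3 we have $\lambda-\sigma^2=20$, so $\chi_2,\chi_3>0$ by the preceding proof. In mode 1,
\[
\chi_1=\frac{39}{20}-\frac{25}7\,\theta(2-\theta),\qquad\theta=\frac{8(1-p)}{52p-3}.
\]
Thus $\chi<0$ exactly when $(1-\theta)^2<227/500$. This is an interval $p_-<p<p_+$, where $p_-=0.137$ and $p_+=0.360$ to three decimals.

For $1/8<p<p_-$ and for $p_+<p<1$, iHOOI converges to asymptotically correct factors. For $p_-<p<p_+$, no minimizer of \eqref{eq:main} is near them, although the first sweep of iHOOI is.
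\end{example}

\section{Conclusions}\label{sec:end}
Under Assumption \ref{ass} and for $p>\gamma$, the sign of $\chi$ decides whether the incomplete HOSVD problem has a local minimizer near the HOSVD of the complete tensor. If $\chi>0$, iHOOI finds that minimizer from zero filling at a rate independent of the dimension. If $\chi<0$, stopping after a fixed number of iterations gives consistent factors, while solving the problem to optimality does not.

We have not treated the boundary cases $p=\gamma$ and $\chi=0$, fitted ranks without a spectral gap, or adaptive ranks. For $\chi<0$ we do not describe the limit of iHOOI. For $\chi>0$ global optimality is proved only in the case of exact recovery.

\appendix
\section{Proofs of Lemmas \ref{lem:word} and \ref{lem:inj}}
For a product $Z=F_0\xi F_1\cdots\xi F_k$, let $Z^{[l]}$ be its value when the membership of index $l$ in $\Omega$ is reversed. Let $Z_{<a}$ and $Z_{>a}$ be the parts before and after the $a$-th factor $\xi$. Telescoping gives
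\begin{equation}\label{eq:flip}
(Z-Z^{[l]})_{ij}=\operatorname{sign}(\xi_{ll})\sum_a(Z^{[l]}_{<a})_{il}(Z_{>a})_{lj},\qquad
\E[\xi_{ll}Z_{ij}]=pq\sum_a\E\big[(Z^{[l]}_{<a})_{il}(Z_{>a})_{lj}\big].
\end{equation}

Call $Z$ \emph{small} if all $F_i$ have norm at most one and entries at most $Cm^{-1/3}$ in absolute value. Let $\epsilon_k$ be the supremum, over small products with at most $k$ factors $\xi$, of the $L^2$ norm of the largest absolute entry among $Z$ and all $Z^{[l]}$. We claim that
\begin{equation}\label{eq:small}
\epsilon_k\le C(C\log d)^{k^2}m^{-1/3}.
\end{equation}
The Efron--Stein inequality and the first formula in \eqref{eq:flip} give $\operatorname{Var}Z_{ij}\le k^2\epsilon_{k-1}^2$. The second formula, applied to the first $\xi$ and followed by Cauchy--Schwarz in $l$, gives $|\E Z_{ij}|\le k\epsilon_{k-1}$. Reversing one index changes $L^2$ norms by a bounded factor. For polynomials of degree $k$ in independent Bernoulli variables, $\|\cdot\|_{L^s}\le(Cs)^{k/2}\|\cdot\|_{L^2}$ \cite[Chapter 10]{od}. Taking $s=\log d$ controls the maximum over $O(d^3)$ entries. Thus $\epsilon_k\le(C\log d)^k\epsilon_{k-1}$, which proves \eqref{eq:small}.

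\begin{proof}[Proof of Lemma \ref{lem:word}]
Rescale the $F_i$ and $F_i'$ to have norm at most one. Apply the second formula in \eqref{eq:flip} to the first $\xi$ in $x^\top Zy$, for unit vectors $x,y$. Each resulting term contains a diagonal entry of a small product. Hence $\|\E Z\|\le k\epsilon_k=o(1)$.

Next let $U$ be a product that is small except for one factor $K$. We claim that its entries have variance $o(1)$, uniformly. In each term of the first formula in \eqref{eq:flip}, one of the two sides is a small product. The squares of the entries on the other side have bounded sum over $l$. For a left side this holds because telescoping in the opposite order bounds $|(U^{[l]}_{<a})_{il}|$ by the sum of the absolute $(i,l)$ entries of unmodified prefixes. Efron--Stein proves the claim. Consequently $U_{ll}^{[l]}=\E U_{ll}+o(1)$ in $L^2$, uniformly in $l$.

Now apply the second formula to the first $\xi$ in $x^\top ZKZ'y$. Positions in $Z$ contribute $o(1)$ as before. A position in $Z'$ contributes
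\[
pq\,x^\top\Diag(\diag\E U)\,\E[U']\,y+o(1),
\]
where $U$ is the product between the two factors $\xi$, and $U'$ is what follows them. Unless the position is the last one, $U'$ is a fixed matrix times a reduced word, so $\E U'=o(1)$. Writing $ZKZ'=\xi U\xi$, we obtain
\[
\E[\xi U\xi]=pq\Diag(\diag\E U)+o(1).
\]
If $k=k'=1$, then $U=K$. If exactly one length is one, then $\E U=o(1)$. Otherwise $U=F_1(Z_1KZ_1')F_1'$ with shorter reduced words $Z_1,Z_1'$, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inj}]
Write $\Omega$ as the union of independent samples with rates $p_1\in(\gamma,p)$ and $p_2>0$, and with projectors $D_1,D_2$. Define $\xi$ from $D_1$. By \eqref{eq:rel}, the matrix $W=(\Pi-\Pi D_1\Pi)^k\succeq0$ equals $w_0I+w_1\xi$ plus alternating products of $\xi$ and $Q$ that contain $Q$. The absolute values of the coefficients sum to at most $C^k$.

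The constant $w_0$ is the trace of the same polynomial in two free projections of traces $\gamma<p_1$. For such projections, the compression of the second to the range of the first has spectrum in $[c_0,1]$, where $c_0=(\sqrt{p_1(1-\gamma)}-\sqrt{\gamma(1-p_1)})^2>0$ \cite[Example 3.6.7]{vdn}. So $0\le w_0\le(1-c_0)^k$.

Take $k=\lceil C_1\log\log d\rceil$. By \eqref{eq:small}, w.h.p. $|W_{ii}-w_0-w_1\xi_{ii}|\le m^{-1/4}$ for all $i$. Since $W_{ii}\ge0$ and w.h.p. $\xi_{ii}$ takes both signs, we get $|w_1|\le C(w_0+m^{-1/4})$. Let $F$ be the spectral projector of $\Pi D_1\Pi$, within the range of $\Pi$, for the interval $[0,c_0/2]$. Then $F\preceq(1-c_0/2)^{-k}W$, so $\max_iF_{ii}\le(\log d)^{-2}$ if $C_1$ is large.

The matrix Chernoff bound \cite{tropp} now gives $FD_2F\succeq p_2F/2$, except with probability $d\exp(-p_2\log^2d/8)$. For $x=\Pi x$ we have
\[
\|x-Fx\|^2\le\frac2{c_0}\|D_1x\|^2,\qquad\sqrt{p_2/2}\,\|Fx\|\le\|D_2x\|+\|x-Fx\| .
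\]
Together these give $\|x\|\le C\|Dx\|$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:unif}, \ref{lem:had} and \ref{lem:conc}}
\begin{proof}[Proof of Lemma \ref{lem:unif}]
Condition on $\Omega$. For a fixed operator $W$ and a unit vector $u$, the vector $u^\top(W\cM)_{(n)}$ is Gaussian of dimension $d/m_n\ge cm^2$, with covariance at most $C\|W\|^2I$. Gaussian concentration and a net over $u$ give
\[
\Pr\big(\|W\cM\|_\flat>Cs\|W\|\big)\le\exp(-s^2m^2)\qquad(s\ge1).
\]
The expression in the lemma is multilinear in $Nj$ matrices. Its supremum is at most twice its maximum over $1/(2Nj)$-nets, whose product has at most $\exp(Cj^2m^2)$ elements. Take $s=C(j+1)$ and sum the probabilities over $j$. This proves the first bound.

If $p>\gamma$, Lemma \ref{lem:inj} gives $\|D^cK\|\le\eta_0<1$ when the factors of $K$ are within a small $\delta_0$ of the $P_n$. So the operators in the restricted family have norm at most $\eta_0^{j-2}$. This family has a net of mesh $\eta_0^j/(j+1)$ in each factor, again with at most $\exp(Cj^2m^2)$ elements. On the net we obtain the bound $C(j+1)\eta_0^j$. By the first part, the discretization error is no larger. Any $\eta\in(\eta_0,1)$ will do.
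\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:had}]
The absolute row and column sums of $F\circ F'$ are at most $\|F\|\|F'\|$, and $(F\circ F')\one=\diag(FF')$. With \eqref{eq:flat}, this gives the first two claims.

Let $c_1=\overline{FF'}-\overline F\;\overline{F'}$, and let $E$ have zero diagonal and off-diagonal entries $F_{ij}F'_{ij}-c_1/m_n$. It remains to show that $E\approx0$. Fix $i\ne j$, and take columns $i$ and $j$ of $F$ and $F'$, with coordinates $i,j$ deleted. By \eqref{eq:flat}, columns with different indices have inner product $o(1)$, and the two columns with the same index have inner product $c_1+o(1)$.

The joint law of these four columns is rotation invariant. So they can be written as $G(G^\top G)^{-1/2}$ times the square root of their Gram matrix, with $G$ a standard Gaussian $(m_n-2)\times4$ matrix. With probability $1-O(m^{-3})$, the empirical moments of the rows of $G$ up to order four are within $o(1)$ of their means. Hence w.h.p. the rows $E_i$ of $E$ satisfy $m\|E_i\|^2\le C$ and $m\av{E_i,E_j}=o(1)$, uniformly in $i\ne j$.

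A signed sum of $\ell$ distinct rows thus has $\ell_1$ norm at most $C\sqrt\ell$. So $|Ew|_\ell\le C\ell^{-1/2}\|w\|_\infty$. Also $\|Ew\|_\infty\le o(1)\|w\|_1$. Now apply \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Suppose that $W$ contains a distinguished factor $K$ and that its other factors are bounded. Reversing index $l$ changes $\tr W$ by a bounded number of products of $(l,l)$ entries of cyclic subproducts of $W$. In each product, one subproduct contains $K$. So the squares of the changes sum over $l$ to at most $C\|K\|_F^2$. By \cite[Theorem 6.7]{blm}, $\tr W$ is sub-Gaussian with this variance parameter. Taking $K=I$ proves (i).

The same bound holds for $\tr(W\Sigma)$. Combining it with the Hanson--Wright inequality for $\cM$ gives
\[
\Pr\big(|\Delta(W)|>t\big)\le4\exp\big(-c\min(t^2/\|K\|_F^2,\ t/\|K\|)\big).
\]
Take $K=\Psi^{(n)}$ with $\Psi=UU'^\top/\ell$, where $U,U'$ have $\ell$ columns and norm at most one. The norm $|\cdot|_\ell$ is the maximum of $\av{\Psi,\cdot}$ over such $\Psi$. For $\|B\|\le1$ and $t\le1$,
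\[
\Pr\big(|\Delta(W)|>td/m\big)\le4\exp(-c\ell m^2t^2).
\]
By multilinearity in $(U,U',B)$, nets of constant mesh suffice. If $B$ is absent or has rank one, their size is $\exp(C\ell m)$, and we may take $t=o(1)$. With $\ell=1$ this proves (ii). For general $B$ their size is $\exp(Cm^2)$, and we may take $t=C\ell^{-1/2}$. Applying these two bounds to $B'$ and $B''$ in \eqref{eq:split} gives $\|L\|_\ell\le C\ell^{-1/2}+o(1)$, which is (iii).
\end{proof}

\end{document}
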